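\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\begin{document}
\begin{center}
{\large\sc A short proof of $L_1$ bias reduction by bandwidth dependent kernels}\\[.2in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\noindent\textbf{Abstract.} We give a short proof of the theorem of Mynbaev and Martins-Filho on the $L_1$ bias of density estimators whose kernels vary with the bandwidth. Taylor's formula is replaced by a first-order recursion in the bandwidth, and the hypotheses are unchanged. Their two theorems on rates follow in a few lines, one of them with a moment condition removed.\\[.1in]

\noindent\textbf{AMS-MS Classification.} 62G07, 62G20.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb{R}$, and let $h_n>0$ be bandwidths that tend to zero. A kernel is an integrable function $K$ with $\int K=1$.\footnote{An integral without limits extends over the real line.} Writing $(S_hK)(x)=h^{-1}K(x/h)$, we consider the estimator of \cite{Rosenblatt1956} and \cite{Parzen1962} with a kernel that may change with the sample size,
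\begin{equation*}
\hat f_n(x)=\frac1n\sum_{j=1}^n(S_{h_n}K_n)(x-X_j).
\end{equation*}
Its expectation is the convolution $f\ast S_{h_n}K_n$, so its bias in the $L_1$ sense is $\int|f\ast S_{h_n}K_n-f|$.

The size of the bias depends on the moments $\alpha_j(K)=\int t^jK(t)dt$. A kernel has order $s\geq1$ when $\alpha_j(K)=0$ for $0<j<s$, while $\alpha_s(K)$ exists and is not zero. For a fixed kernel of order $s$ and an integrable $f^{(s)}$, the bias has exact order $h_n^s$ (see \cite{Bretagnolle1979} and \cite[Theorem 7.2]{Devroye1987}). \cite{Mynbaev2014} showed that the leading constant in the bias can be made arbitrarily small with the variance kept bounded. \cite{Mynbaev2017} then proved that kernels of order $s$ with $\alpha_s(K_n)\to0$ and $\{t^sK_n(t)\}$ uniformly integrable give an $L_1$ bias $o(h_n^s)$. Their proof, the only one we know of, expands $f$ by Taylor's formula with integral remainder, changes variables in the remainder, extracts the leading term and estimates a weighted triple integral. Related estimates for a fixed kernel, such as those of \cite{delTeso2020}, also go through Taylor remainders.

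In this note we obtain the theorem from one observation: up to sign, differentiating $f\ast S_hK$ with respect to $h$ replaces the pair $(f,K(t))$ by $(f',tK(t))$. Each vanishing moment therefore gains a factor $h$, and after $s$ steps the problem is reduced to the usual argument for approximate identities. No expansion or remainder has to be computed. Differentiating an average with respect to its scale is an old device from the theory of integral representations of functions (\cite{Ilin1967}, \cite{Besov1978}), and the approximate identity argument also closes the proof in \cite{Mynbaev2017}. Our contribution is the use of the recursion in place of everything before that closing step. We also show that their Theorem 3 is a special case of their Theorem 2, so that it needs neither a separate proof nor its highest moment condition.

\section{Main results}

We write $\|g\|_1=\int|g|$, $\|g\|_C=\sup|g|$ and $\beta_s(K)=\int|t|^s|K(t)|dt$. Uniform integrability of $\{t^sK_n(t)\}$ on the line is used, as in \cite{Mynbaev2017}, only through
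\begin{equation}\label{ui}
\sup_n\beta_s(K_n)<\infty,\qquad \lim_{R\to\infty}\sup_n\int_{|t|>R}|t^sK_n(t)|dt=0.
\end{equation}
For $f^{(s)}\in L_1$ let $\omega(\eta)=\sup_{|u|\leq\eta}\|f^{(s)}(\cdot-u)-f^{(s)}\|_1$. Clearly $\omega\leq2\|f^{(s)}\|_1$, and $\omega(\eta)\to0$ as $\eta\to0$ because translation is continuous in $L_1$ \cite[Theorem 9.5]{Rudin1987}. Apart from this fact, we need only the fundamental theorem of calculus and Fubini's theorem. The following is Theorem 1 of \cite{Mynbaev2017}.

\begin{theorem}\label{thm1}
Suppose that $f^{(s-1)}$ is absolutely continuous, $f^{(s)}\in L_1$, and the kernels $K_n$ have order $s$ and satisfy: 1. $\alpha_s(K_n)\to0$; 2. $\{t^sK_n(t)\}$ is uniformly integrable. Then $\|f\ast S_{h_n}K_n-f\|_1=o(h_n^s)$.
\end{theorem}

\begin{proof}
Fix $n$. For $h\geq0$ and $0\leq j\leq s$ define a function $b_j(h)$ of $x$ by
\begin{equation*}
b_j(h)(x)=\int f^{(j)}(x-ht)\,t^jK_n(t)dt.
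\end{equation*}
Then $b_0(h_n)-b_0(0)=f\ast S_{h_n}K_n-f$, and $b_j(0)=\alpha_j(K_n)f^{(j)}$, which is zero for $0<j<s$. Applying the fundamental theorem of calculus to $h\mapsto f^{(j-1)}(x-ht)$ under the integral sign gives
\begin{equation}\label{rec}
b_{j-1}(h)-b_{j-1}(0)=-\int_0^hb_j(v)dv,\qquad 1\leq j\leq s.
\end{equation}
Fubini's theorem applies here because $\int_0^h|t^jf^{(j)}(x-vt)|dv=O(1+|t|^{s-1})$ for fixed $x$ and $h$. Indeed, for $j=s$ this integral is at most $|t|^{s-1}\|f^{(s)}\|_1$, and for $j<s$ we have $f^{(j)}(y)=O(1+|y|^{s-1-j})$ since $f^{(s-1)}$ is bounded.

Take norms in \eqref{rec} for $j=1,\dots,s$ in turn. With all suprema over $0\leq h\leq h_n$,
\begin{equation}\label{chain}
\|f\ast S_{h_n}K_n-f\|_1\leq h_n\sup\|b_1(h)\|_1\leq\dots\leq h_n^s\sup\|b_s(h)\|_1.
\end{equation}
It remains to see that the last supremum tends to zero. We have $\|b_s(0)\|_1=|\alpha_s(K_n)|\,\|f^{(s)}\|_1\to0$, and for $h\leq h_n$ and any $R>0$,
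\begin{equation}\label{eps}
\|b_s(h)-b_s(0)\|_1\leq\varepsilon_n:=\int\omega(h_n|t|)|t^sK_n(t)|dt
\leq\omega(h_nR)\beta_s(K_n)+2\|f^{(s)}\|_1\int_{|t|>R}|t^sK_n(t)|dt.
\end{equation}
Letting $n\to\infty$ and then $R\to\infty$, we get $\varepsilon_n\to0$ from \eqref{ui}.
\end{proof}

\noindent\textbf{Remark 1.} Solving \eqref{rec} explicitly would lead back to the integral remainder used by \cite{Mynbaev2017}. Taking norms at every step avoids that computation and loses only a factor $1/s!$, which plays no role in the theorem. The next corollary restores this factor, and hence the classical constant for a fixed kernel.

\begin{corollary}
Under the assumptions of Theorem \ref{thm1} other than condition 1,
\begin{equation*}
\|f\ast S_{h_n}K_n-f\|_1=\frac{h_n^s}{s!}\left(|\alpha_s(K_n)|\,\|f^{(s)}\|_1+o(1)\right).
\end{equation*}
In particular, condition 1 is then necessary for the bias to be $o(h_n^s)$.
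\end{corollary}

\begin{proof}
By \eqref{rec}, $b_0(h_n)-b_0(0)$ is $(-1)^s$ times the $s$-fold iterated integral of $b_s$ from $0$, evaluated at $h_n$. In that integral $b_s(0)$ contributes $h_n^sb_s(0)/s!$, and by \eqref{eps} the rest has norm at most $h_n^s\varepsilon_n/s!$. Condition 2 gives $\varepsilon_n\to0$. Finally, $\|f^{(s)}\|_1>0$ because a density is not a polynomial.
\end{proof}

\noindent\textbf{Remark 2.} On a space of finite measure, uniform integrability is defined without a condition at infinity. On the line, the second part of \eqref{ui} must be included, or Theorem \ref{thm1} would be false. To see this, take $s=1$ and $h_n<1$, let $U$ be the indicator of $[-1/2,1/2]$, and put
\begin{equation*}
K_n(t)=(1-h_n)U(t-1)+h_nU(t+1/h_n).
\end{equation*}
Then $\alpha_1(K_n)=-h_n$, $\beta_1(K_n)\leq2$ and $|tK_n(t)|\leq3/2$. For the standard normal density $f$ and every $x$,
\begin{equation*}
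h_n^{-1}(f\ast S_{h_n}K_n-f)(x)\to-f'(x)+f(x+1)-f(x).
\end{equation*}
The limit is continuous and is not zero at $x=0$. By Fatou's lemma, the bias is not $o(h_n)$.

\medskip
We turn to rates. Conditions 1 and 2 were needed only to pass to the limit, so \eqref{chain} and the first inequality in \eqref{eps} show that, for any kernels of order $s$,
\begin{equation}\label{bound}
\|f\ast S_{h_n}K_n-f\|_1\leq h_n^s\left(|\alpha_s(K_n)|\,\|f^{(s)}\|_1+\varepsilon_n\right).
\end{equation}
Theorem 2 of \cite{Mynbaev2017} follows, as it does there, by inserting a bound for $\omega$.

\begin{theorem}\label{thm2}
Let $f$ be as in Theorem \ref{thm1}, with $\omega(\eta)\leq c\,\eta^a$ for all $\eta>0$, where $c<\infty$ and $0<a\leq1$. Suppose that the kernels $K_n$ have order $s$ and satisfy: 1. $\alpha_s(K_n)=O(h_n^a)$; 2. $\sup_n\beta_{s+a}(K_n)<\infty$. Then the bias $\|f\ast S_{h_n}K_n-f\|_1$ is $O(h_n^{s+a})$.
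\end{theorem}

\begin{proof}
In \eqref{bound} we have $\varepsilon_n\leq c\,h_n^a\beta_{s+a}(K_n)$.
\end{proof}

\noindent\textbf{Remark 3.} \cite{Mynbaev2017} also treat a pointwise smoothness condition. For $0<a\leq1<\delta$, they write $g\in Lip(a,\delta)$ when there are positive functions $l$ and $r$ with $\int(l+r^{-\delta})<\infty$ such that
\begin{equation}\label{lip}
|g(x-u)-g(x)|\leq l(x)|u|^a\quad\text{whenever }|u|\leq r(x).
\end{equation}
Markov's inequality reduces this condition to that of Theorem \ref{thm2}.

\begin{lemma}\label{lem}
If $g\in Lip(a,\delta)$ is bounded and integrable, there is $c<\infty$ such that $\|g(\cdot-u)-g\|_1\leq c|u|^a$ for all $u$.
\end{lemma}

\begin{proof}
The set $\{x:r(x)<|u|\}$ has measure at most $|u|^\delta\int r^{-\delta}$, and \eqref{lip} holds outside it. Hence
\begin{equation*}
\|g(\cdot-u)-g\|_1\leq|u|^a\int l+2\|g\|_C\,|u|^\delta\int r^{-\delta}.
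\end{equation*}
This proves the claim for $|u|\leq1$, since $\delta>a$. For $|u|>1$ the left side is at most $2\|g\|_1\leq2\|g\|_1|u|^a$.
\end{proof}

We thus recover Theorem 3 of \cite{Mynbaev2017} without its assumption $\sup_n\beta_{s+\delta}(K_n)<\infty$.

\begin{theorem}\label{thm3}
Let $f^{(s)}\in Lip(a,\delta)$ be bounded, continuous and integrable, and let the kernels $K_n$ be as in Theorem \ref{thm2}. Then the bias $\|f\ast S_{h_n}K_n-f\|_1$ is $O(h_n^{s+a})$.
\end{theorem}

\begin{proof}
Having a bounded derivative, $f^{(s-1)}$ is absolutely continuous. Lemma \ref{lem} with $g=f^{(s)}$ gives $\omega(\eta)\leq c\,\eta^a$, so Theorem \ref{thm2} applies.
\end{proof}

\end{document}
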